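\documentclass[11pt,a4paper,fleqn,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,lmodern}
\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\B}{\Box}
\newcommand{\D}{\Diamond}
\newcommand{\Bs}{\Box^{\ast}}
\newcommand{\Ds}{\Diamond^{\ast}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\BPDL}{\mathbf{BPDL}}
\newcommand{\PDL}{\mathbf{PDL}}
\newcommand{\BK}{\mathbf{BK}}
\newcommand{\CTL}{\mathbf{CTL}}
\newcommand{\EXP}{\mathit{EXPTIME}}
\newcommand{\EEXP}{\mathit{2EXPTIME}}
\newcommand{\PSP}{\mathit{PSPACE}}
\newcommand{\Ls}{\mathcal{L}_{\ast}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
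\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{\bf The complexity of exactness in Belnapian dynamic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\paragraph{Abstract.} Call a formula \emph{exact} if its Belnapian truth value always agrees with the answer obtained by supervaluation over the classical models that the data may stand for. Accessibility relations are two-valued and models are completed up to bisimulation. On three-valued models, exactness is known as semantic self-minimisation. We prove that deciding exactness is $\EEXP$-complete for the Belnapian dynamic logic $\BPDL$, for $\CTL$ and for the modal $\mu$-calculus, and $\PSP$-complete for the modal logic $\BK$. This closes the gaps in the bounds of Antonik and Huth for the $\mu$-calculus and for modal logic. On models without infinite paths, the problem is $\EXP$-complete for $\BPDL$ and the $\mu$-calculus. These results hold for three-valued as well as four-valued models.

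\end{small}

\section{Introduction}
Propositional dynamic logic $\PDL$ describes what regular programs do to classical states \cite{FL79}. Sedl\'ar's $\BPDL$ \cite{Sed16}, which extends the modal logic $\BK$ of Odintsov and Wansing \cite{OW10}, runs the same programs on states where an atom may be true, false, both or neither \cite{Bel77}. Its intended models are systems of databases with missing and conflicting entries. A formula is a query about such a system, and there are two ways to answer it:
\begin{itemize}
\item compute its value by the four-valued clauses, one connective at a time;
\item consider the classical systems that the data may stand for, and see how they answer the query.
\end{itemize}
The first method takes polynomial time on a finite model. The second is supervaluation \cite{vF66}, known in model checking as the thorough semantics \cite{BG00}. It is more informative and much more expensive. For instance, only the second method finds that $p\lor\sneg p$ holds when the entry for $p$ is missing. We call a formula \emph{exact} if the two methods agree on it in every model. A user of Belnapian semantics needs to know which queries are exact, since for these queries the cheap method loses nothing.

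This article determines how hard it is to find out. We prove that deciding exactness is
\begin{itemize}
\item $\EEXP$-complete for $\BPDL$, $\CTL$ and the modal $\mu$-calculus, with hardness already for formulas built by $\sneg,\land,\lor$ and the modalities for $a$ and $a^{\ast}$ (Theorem \ref{thm: main});
\item $\EXP$-complete for $\BPDL$ and the $\mu$-calculus on models without infinite paths (Theorem \ref{thm: terminating});
\item $\PSP$-complete for $\BK$ (Theorem \ref{thm: terminating}).
\end{itemize}
The bounds are the same whether or not models may contain conflicting entries. As in \cite{Sed16}, accessibility relations are two-valued. As in \cite{BG00}, missing entries are filled in up to bisimulation. Sections \ref{sec: BPDL} and \ref{sec: exactness} contain the definitions, and Sections \ref{sec: hardness} and \ref{sec: terminating} the main proofs.

Satisfiability in $\BPDL$, whose complexity is asked about in \cite{Sed16}, is $\EXP$-complete by the familiar translation recalled in Section \ref{sec: BPDL} (see \cite{Sed21} for other finitely-valued dynamic logics). Computing the thorough answer on a given finite three-valued model is in $\EXP$ too \cite{BG00}. By the time hierarchy theorem, exactness is strictly harder than both. So it is harder to find out whether the expensive method can always be avoided than to use it.

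Three-valued exactness has been studied under the name of \emph{semantic self-minimisation}. Following work on propositional logic \cite{RLS02}, Godefroid and Huth \cite{GH05} investigate how to rewrite temporal formulas so that no information is lost. Sufficient conditions for self-minimisation are given in \cite{GH05,NGC06}. The closest work to ours is that of Antonik and Huth \cite{AH09}, who study the decision problem over partial Kripke structures. Their bounds are $\EXP$-hardness and membership in $\EEXP$ for the $\mu$-calculus, and $\PSP$-hardness and membership in $\mathit{EXPSPACE}$ for modal logic. To our knowledge, both gaps have remained open. We close the first at its upper end and the second at its lower end.

Two ingredients of our proofs come from elsewhere. Using an auxiliary atom to point to a defect in an encoded computation is familiar from lower bounds for conservative extensions \cite{GLW06}. This does not apply directly to exactness, because a model may prescribe the auxiliary atom in part. Our new device is a definable pointer which is either fixed everywhere or completely at our disposal in some subtree. For Boolean circuits, a failure of exactness (a hazard) can be detected by resolving a single unknown input \cite{Ike19}. Our Splitting Lemma is a modal counterpart of this fact. The difficulty there is that a single unknown entry may have many copies, which are resolved independently.

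\section{Dynamic logic with Belnapian truth values}\label{sec: BPDL}
The programs and formulas of $\BPDL$ are
\begin{align*}
\alpha & ::= a \mid \alpha ; \alpha \mid \alpha \cup \alpha \mid \alpha^{\ast} \mid \phi? \\
\phi & ::= p \mid \bot \mid \sneg \phi \mid \phi \land \phi \mid \phi \lor \phi \mid \phi \to \phi \mid [\alpha]\phi \mid \langle \alpha \rangle \phi
\end{align*}

\begin{definition}{\cite{Sed16}}
A \emph{model} $\langle S,R,V^{+},V^{-}\rangle$ has a relation $R(a)$ on $S$ for each atomic program $a$, and sets $V^{+}(p),V^{-}(p)\subseteq S$ for each atom $p$. Verification $\models^{+}$ and falsification $\models^{-}$ are defined as follows:
\begin{enumerate}
\item $x\models^{\pm}p$ iff $x\in V^{\pm}(p)$; $\bot$ is falsified everywhere and verified nowhere; $x\models^{\pm}\sneg\phi$ iff $x\models^{\mp}\phi$;
\item $\phi\land\psi$ is verified iff both conjuncts are, and falsified iff some conjunct is; dually for $\lor$;
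\item $\phi\to\psi$ is verified iff $\phi$ is not verified or $\psi$ is verified, and falsified iff $\phi$ is verified and $\psi$ is falsified;
\item $[\alpha]\phi$ is verified iff all $R(\alpha)$-successors verify $\phi$, and falsified iff some $R(\alpha)$-successor falsifies $\phi$; dually for $\langle\alpha\rangle\phi$.
\end{enumerate}
$R$ is extended to complex programs as in $\PDL$, with $R(\phi?)$ the identity on the states verifying $\phi$.
\end{definition}

The \emph{value} of a formula at a state is $\vt$, $\vf$, $\vb$ or $\vn$ according as it is only verified, only falsified, both or neither. The \emph{label} of a state lists the values of the atoms there, and an atom with value $\vn$ at a state is a \emph{gap}. Let $\mathbf 4=\{\vt,\vf,\vb,\vn\}$. For $U\subseteq\mathbf 4$, a model is \emph{$U$-valued} if its labels use only values in $U$. It is \emph{consistent} if they omit $\vb$, \emph{gap-free} if they omit $\vn$, and \emph{classical} if they omit both. It is \emph{terminating} if it has no infinite path of atomic transitions.

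We work with pointed models in which every state is reachable from the point, and we denote them by their points. Values of formulas are invariant under bisimulation. Models are taken over the finite vocabulary of the formula in question.

Fix an atomic program $a$ and write $\B,\D,\Bs,\Ds$ for $[a],\langle a\rangle,[a^{\ast}],\langle a^{\ast}\rangle$. The formulas of $\BK$ are those whose only modalities are $\B$ and $\D$. A formula is \emph{basic} if it contains neither $\to$ nor tests. An easy induction shows that enlarging $V^{+}$ and $V^{-}$ preserves both verification and falsification of basic formulas, and that no basic formula has the value $\vn$ in a gap-free model. The language $\Ls$ consists of the basic formulas with modalities among $\B,\D,\Bs,\Ds$.

Formulas of the $\mu$-calculus, with $\sneg$ as negation, are evaluated in the same spirit. A formula $\phi$ is verified iff its negation normal form is classically true when $p$ denotes $V^{+}(p)$ and $\sneg p$ denotes $V^{-}(p)$. It is falsified iff $\sneg\phi$ is verified. We regard $\CTL$ as a fragment of the $\mu$-calculus. It contains $\Ls$, whose modalities are $AX,EX,AG,EF$.

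Any model can be read as a Kripke model over the atoms $p^{+},p^{-}$, denoting $V^{+}(p),V^{-}(p)$. A \emph{condition} is an alternating parity automaton on such Kripke models. We think of it as a classical $\mu$-calculus formula presented as a graph, and call the nodes of the graph its subformulas. A condition is \emph{modal} if it is a formula of the classical modal logic $\mathbf K$. The clauses above translate each formula $\phi$, in polynomial time, into conditions $\phi^{+}$ and $\phi^{-}$ expressing that $\phi$ is verified and falsified. These are formulas of $\PDL$ if $\phi$ is in $\BPDL$, and they are modal if $\phi$ is in $\BK$.

We use the following known facts. `Exponential' means $2^{k^{O(1)}}$ for inputs of size $k$.

\begin{theorem}\label{thm: automata}\leavevmode
\begin{enumerate}
\item Satisfiability of conditions is decidable in exponential time, and a satisfiable condition has a finite model of exponential size.
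\item Given a condition $\theta$ and a set $P$ of atoms, one can compute in exponential time a condition that holds in precisely those models that are bisimilar, disregarding $P$, to a model of $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), see \cite{EJ99,Wil01}. For (ii), put $\theta$ into the disjunctive form of \cite{JW95}, which costs one determinisation of a word automaton, and erase the literals over $P$ from its consistent conjunctions \cite{DH00}. See also \cite{GH05}.
\end{proof}

\section{Exactness}\label{sec: exactness}
\begin{definition}
Let $v\in\{\vn,\vb\}$. For labels, $\lambda\leq_v\lambda'$ means that $\lambda'$ results from $\lambda$ by replacing zero or more occurrences of $v$ by $\vt$ or $\vf$. For pointed models, $x\sqsubseteq_v y$ means that some bisimulation between the underlying frames links $x$ to $y$, and links a state with label $\lambda$ only to states with labels $\lambda'\geq_v\lambda$. If, moreover, $v$ occurs in no label of $y$, then $y$ is a \emph{$v$-resolution} of $x$. A \emph{completion} is an $\vn$-resolution and a \emph{repair} is a $\vb$-resolution.
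\end{definition}

The relation $\sqsubseteq_v$ is a preorder. If $x\sqsubseteq_v y$, then the linked pairs, with transitions taken in both coordinates at once, form the \emph{pair model}. It carries two labellings. With the first it is bisimilar to $x$, and with the second to $y$.\footnote{Pair models also show that symbols not occurring in a formula do not affect the notions below. Given a resolution of a reduct, form the pair model and copy what is missing from the original model, with $\vt$ in place of $v$.}

\begin{definition}
We write $x\Vdash\phi$ iff every completion of $x$ has a repair that verifies $\phi$. A formula $\phi$ is \emph{positively exact} on a class of pointed models iff
\[ x\models^{+}\phi\iff x\Vdash\phi \]
for all $x$ in the class. It is \emph{exact} on the class iff $\phi$ and $\sneg\phi$ are both positively exact on it.
\end{definition}

For consistent $x$, $x\Vdash\phi$ says that $\phi$ is true in all classical completions of $x$, which is the thorough semantics of \cite{BG00}. On consistent models, positive exactness of $\phi$, positive exactness of $\sneg\phi$ and exactness of $\phi$ are, respectively, pessimistic, optimistic and semantic self-minimisation \cite{GH05,AH09}. Conflicting entries are treated dually, so that a claim is supported if some way of settling the conflicts supports it. This combination of supervaluation and subvaluation is in the manner of Varzi \cite{Var97}.

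\begin{example}
The formula $(p\land\langle a_1\rangle q)\lor(\sneg p\land\langle a_2\rangle q)$ says that $q$ can be achieved by the program that the entry $p$ selects. Suppose that the entry is missing, but both programs can achieve $q$. Then the formula has the value $\vn$, although every completion verifies it. It becomes exact when the classically redundant disjunct $\langle a_1\rangle q\land\langle a_2\rangle q$ is added.
\end{example}

\begin{example}
The formula $\D p\land\D\sneg p$ has the value $\vn$ at a state with a single successor at which $p$ is a gap. This is the correct answer, since a completion may contain two copies of the successor and fill the gap differently in them.
\end{example}

For upper bounds, all versions of the problem can be treated together. Let $\{\vt,\vf,v\}\subseteq U\subseteq\mathbf 4$. A condition $\theta$ is \emph{$(v,U)$-determined} iff, for every $U$-valued $x$,
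\[ x\text{ satisfies }\theta\iff\text{all $v$-resolutions of $x$ satisfy }\theta. \]

\begin{lemma}\label{lem: determined}
A formula $\phi$ is positively exact on consistent models iff $\phi^{+}$ is $(\vn,\{\vt,\vf,\vn\})$-determined. It is positively exact on all models iff $\phi^{+}$ is $(\vn,\mathbf 4)$-determined and its complement $\neg\phi^{+}$ is $(\vb,\{\vt,\vf,\vb\})$-determined. The same holds if only terminating models are considered.
\end{lemma}
\begin{proof}
A model in which $v$ does not occur is bisimilar to all its $v$-resolutions. This gives the first claim. It also shows that, for gap-free $x$, $x\Vdash\phi$ iff some repair of $x$ verifies $\phi$. Hence the requirement on $\neg\phi^{+}$ says that $\phi$ is positively exact on gap-free models. If that is so, then for arbitrary $x$ we have $x\Vdash\phi$ iff all completions of $x$ verify $\phi$. This gives the second claim. Finally, resolutions of terminating models are terminating.
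\end{proof}

\begin{lemma}\label{lem: basic}
Let $\phi$ be basic. Assume that every pointed model not verifying $\phi$ has a completion not verifying $\phi$, and that every pointed model not falsifying $\phi$ has a completion not falsifying $\phi$. Then $\phi$ is exact on all models.
\end{lemma}
\begin{proof}
Filling gaps enlarges $V^{+}$ and $V^{-}$. So, by the pair model, verification and falsification of $\phi$ pass to completions. With the assumption, this makes $\phi^{+}$ and $\phi^{-}$ $(\vn,\mathbf 4)$-determined.

Let $x^{c}$ result from $x$ by interchanging $\vb$ and $\vn$ in all labels. By induction on basic $\psi$, $x^{c}\models^{\pm}\psi$ iff $x\not\models^{\mp}\psi$. The operation takes the repairs of $x$ onto the completions of $x^{c}$. Hence $\neg\phi^{+}$ and $\neg\phi^{-}$ are $(\vb,\{\vt,\vf,\vb\})$-determined, and Lemma \ref{lem: determined} applies to $\phi$ and $\sneg\phi$.
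\end{proof}

The next proposition is essentially the known upper bound \cite{GH05,AH09}.

\begin{proposition}\label{prop: upper}
Whether a condition is $(v,U)$-determined is decidable in $\EEXP$. If there is a counterexample, then there is a finite one of doubly exponential size. If there is a terminating counterexample, then there is one that is a finite tree.
\end{proposition}
\begin{proof}
Introduce fresh atoms for a second labelling and let $\theta'$ be $\theta$ written in these atoms. Let $\rho$ say that, at every state, the second label is $\geq_v$ the first and omits $v$. By the pair model, $x$ has a $v$-resolution violating $\theta$ iff $x$ is bisimilar, disregarding the fresh atoms, to a model of $\rho\land\neg\theta'$. Theorem \ref{thm: automata}(ii) expresses this by a condition $\eta$ of exponential size. The counterexamples are the $U$-valued models of $\theta\leftrightarrow\eta$, so we may apply Theorem \ref{thm: automata}(i). For the last claim, add the conjunct $\mu Y.\bigwedge_a[a]Y$, which expresses termination, and unravel a finite model.
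\end{proof}

Bisimilarity to a given finite model is expressible by a condition. So a finite model that has a resolution violating $\theta$ has a finite such resolution. It follows that admitting only finite models throughout would not change which formulas are exact.

\section{Hardness}\label{sec: hardness}
In this section $a$ is the only atomic program. A \emph{descendant} of a state is a state reachable from it in zero or more steps. We say that the descendants of a state are \emph{below} it.

The first lemma collects what we need about Turing machines. The formula $G$ describes, apart from possible copying errors, a computation that starts again whenever it accepts. The formula $E$ says that the atom $m$ points to a copying error.

\begin{lemma}[Encoding Lemma]\label{lem: encoding}
Let $L\in\EEXP$. From a word $w$ one can compute in polynomial time a set $Q$ of atoms, an atom $k_0\in Q$, and $\Ls$-formulas $G$ over $Q$ and $E$ over $Q\cup\{m\}$, such that the following hold in classical models.
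\begin{enumerate}
\item A state satisfying $G$ has a successor. All its successors satisfy $G$ and differ from it on $k_0$.
\item If $u$ satisfies $G\land E$, then some descendant of $u$ other than $u$ satisfies $m$, and all descendants of $u$ satisfying $m$ agree on $k_0$.
\item If $w\in L$, then $G$ has a finite model $x$ over $Q$ such that $E$ is false throughout every model that is bisimilar to $x$ disregarding $m$.
\item If $w\notin L$, then every tree whose root satisfies $G$ has states $u,u'$ such that $E$ holds at $u$ when $m$ is made true at $u'$ alone.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{sec: appendix}.
\end{proof}

We would like to leave $m$ unknown and let a completion point to the error. However, a model may leave $m$ unknown at a few useless states and make it false elsewhere. We therefore replace $m$ by a formula that cannot be unknown in such a limited way. Take a fresh atom $p$ and put
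\[ D=\Bs\Ds p,\qquad M=\sneg D\land\D D. \]
Thus $D$ says that $p$ is dense below the present state, and $M$ holds at the states just outside the region where this is so.

The \emph{double unravelling} of $x$ is the tree of all sequences $x(x_1,e_1)\ldots(x_j,e_j)$ such that $x,x_1,\ldots,x_j$ is a path and $e_1,\ldots,e_j\in\{0,1\}$. Each sequence inherits the label of its last state, so the tree is bisimilar to $x$. For $j>0$, we call $e_j$ the \emph{index} of the sequence, and changing the index gives its \emph{twin}. Filling the gaps of the double unravelling in any way yields a completion of $x$.

\begin{definition}
A state $y$ is \emph{free} iff no descendant of $y$ verifies $p$ and every descendant of $y$ has a descendant at which $p$ is a gap.
\end{definition}

\noindent Descendants of free states are free.

\begin{lemma}\label{lem: rigid}
If $u$ has no free descendant, then filling all gaps of $p$ below $u$ with $\vt$ does not change the value of $D$ at any descendant of $u$.
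\end{lemma}
\begin{proof}
Falsification of $D$ depends only on $V^{-}(p)$, which does not change. Verification of $D$ is preserved. Suppose that a descendant of $u$ verifies $D$ after the filling but not before. Then it has a descendant $y$ below which $p$ was nowhere verified. After the filling, every descendant of $y$ has a descendant verifying $p$, where $p$ must have been a gap. So $y$ was free, a contradiction.
\end{proof}

\begin{lemma}[Marking Lemma]\label{lem: marking}
Let $y$ be a free state of a double unravelling. Let $Z$ be a finite set of proper descendants of $y$, all of index $0$ and none below another. The gaps of $p$ below $y$ can be filled so that, below $y$, $p$ takes only the values $\vt$ and $\vf$, and $M$ is true at precisely the parents of the members of $Z$.
\end{lemma}
\begin{proof}
Below $y$, the values of $p$ are $\vf$ and $\vn$. Fill a gap with $\vt$ if it is below a member of $Z$, and with $\vf$ otherwise. We claim that $D$ is true at a descendant $u$ of $y$ iff $u$ is below a member of $Z$.

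The right-to-left implication holds because $y$ is free. Assume that $u$ is below no member of $Z$. If no member of $Z$ is below $u$, then $p$ is false everywhere below $u$. Otherwise, take a member $z$ of $Z$ of greatest depth below $u$. Its twin $z'$ is below $u$ as well. Now $z'\notin Z$ because of its index. No proper ancestor of $z'$ is in $Z$, as these are the proper ancestors of $z$. No proper descendant of $z'$ is in $Z$, by the choice of $z$. Hence $p$ is false everywhere below $z'$. In both cases $D$ is false at $u$.

By the claim, $M$ is true at $u$ iff $u$ is below no member of $Z$ but has a child that is. This holds iff $u$ has a child in $Z$.
\end{proof}

Take a fresh atom $\bar q$ for each $q\in Q$, and call the atoms $q,\bar q$ the \emph{input atoms}. For an $\Ls$-formula $\chi$ over $Q\cup\{m\}$, obtain $\chi^{\circ}$ by passing to negation normal form, replacing each $\sneg q$ by $\bar q$, and replacing $m$ by $M$. Define
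\begin{align*}
H&=G^{\circ}\land\Bs\bigwedge_{q\in Q}(q\lor\bar q),\qquad X=\bigvee_{q\in Q}(q\land\bar q),\\
\Phi_w&=H\land\Ds\big(X\lor(D\land\sneg D)\lor E^{\circ}\big).
\end{align*}
This is an $\Ls$-formula computable from $w$ in polynomial time. We use three of its features.
\begin{itemize}
\item The atom $p$ occurs only within $D$, and it does not occur in $H$.
\item No input atom is in the scope of $\sneg$. So verification of $\Phi_w$ depends on the input atoms only through $V^{+}$, and falsification only through $V^{-}$.
\item Suppose that the input atoms are classical, $H$ is true at the root and $X$ is false everywhere. Then $\bar q$ is the negation of $q$ everywhere, and so $G$ holds everywhere.
\end{itemize}

\begin{lemma}\label{lem: accepted}
If $w\in L$, then there is a finite consistent pointed model $x$, in which every state has a successor, such that $x\Vdash\sneg\Phi_w$ and $x\not\models^{+}\sneg\Phi_w$.
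\end{lemma}
\begin{proof}
Take the model of Lemma \ref{lem: encoding}(iii). Interpret $\bar q$ as the negation of $q$ and give $p$ the value $\vn$ everywhere. Then $H$ has the value $\vt$ and $D\land\sneg D$ has the value $\vn$, so $\Phi_w$ is not falsified. Every completion is classical, and $X$ and $D\land\sneg D$ are false throughout it. So is $E^{\circ}$, by Lemma \ref{lem: encoding}(iii) with $m$ interpreted as the truth set of $M$. Hence every completion falsifies $\Phi_w$.
\end{proof}

\begin{lemma}\label{lem: falsify}
If $w\notin L$, then every pointed model not falsifying $\Phi_w$ has a completion not falsifying $\Phi_w$.
\end{lemma}
\begin{proof}
Pass to the double unravelling and fill the gaps of the input atoms with $\vt$. This leaves $V^{-}$ unchanged. As far as falsification of $\Phi_w$ is concerned, the value $\vb$ of an input atom acts like $\vf$. So we may assume that the input atoms are classical, and then $H$ is true at the root. It remains to fill the gaps of $p$.

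If $X$ is true somewhere, then any filling will do. If there is no free state, then we fill all gaps with $\vt$, and $\Phi_w$ keeps its value by Lemma \ref{lem: rigid}. In the remaining case $G$ holds everywhere and there is a free state $y$. Apply Lemma \ref{lem: encoding}(iv) to the subtree at $y$ to obtain $u$ and $u'$. Let $z$ be a child of $u'$ of index $0$. Fill the gaps below $y$ by the Marking Lemma with $Z=\{z\}$, and fill the other gaps arbitrarily. The subtree at $y$ is now classical, and within it $M$ is true at $u'$ alone. So $E^{\circ}$ has the value $\vt$ at $u$, and the root does not falsify $\Phi_w$.
\end{proof}

\begin{lemma}\label{lem: verify}
For every $w$, every pointed model not verifying $\Phi_w$ has a completion not verifying $\Phi_w$.
\end{lemma}
\begin{proof}
Pass to the double unravelling and fill the gaps of the input atoms with $\vf$. This leaves $V^{+}$ unchanged. For verification, the value $\vb$ of an input atom acts like $\vt$, so we may again assume that the input atoms are classical. If $H$ is false at the root, then any filling of $p$ will do. Otherwise no state verifies $X$, $D\land\sneg D$ or $E^{\circ}$, and $G$ holds everywhere.

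Call a free state an \emph{entry} if none of its proper ancestors is free. The subtrees at distinct entries are disjoint. For each entry $y$, choose a child $z_1$ of index $0$, let $y'$ be the twin of $z_1$, and choose a child $z_2$ of $y'$ of index $0$. Fill the gaps below $y$ by the Marking Lemma with $Z=\{z_1,z_2\}$. Below $y$, the formula $M$ is then true at $y$ and $y'$ only. These two states differ on $k_0$. Fill all remaining gaps with $\vt$.

Every state $u$ is of one of three kinds:
\begin{itemize}
\item[(a)] $u$ had no free descendant;
\item[(b)] some entry $y$ is below $u$;
\item[(c)] $u$ is a proper descendant of an entry.
\end{itemize}
We first check that $D$ now has the value $\vt$ or $\vf$ at $u$. It does not have the value $\vn$, as no gaps are left. In case (a) its value is unchanged by Lemma \ref{lem: rigid}, so it is not $\vb$. In case (b) it has the value $\vf$ at $y$, and hence at $u$. In case (c) the subtree at $u$ is classical.

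Consequently, $D\land\sneg D$ is verified nowhere, $M$ is classical everywhere, and $E^{\circ}$ is evaluated as $E$ with $m$ denoting the truth set of $M$. In case (a), $E^{\circ}$ keeps its value at $u$ by Lemma \ref{lem: rigid}, so it is not verified. In case (b), two descendants of $u$ satisfy $M$ and differ on $k_0$. In case (c), no proper descendant of $u$ satisfies $M$. In these two cases $E^{\circ}$ is false at $u$ by Lemma \ref{lem: encoding}(ii). As $X$ is still false everywhere, the root does not verify $\Phi_w$.
\end{proof}

\begin{theorem}\label{thm: main}
Exactness and positive exactness are $\EEXP$-complete for each of $\Ls$, $\BPDL$, $\CTL$ and the modal $\mu$-calculus. This holds both on the class of all models and on the class of consistent models.
\end{theorem}
\begin{proof}
Membership follows from Lemma \ref{lem: determined} and Proposition \ref{prop: upper}. Let $L\in\EEXP$. If $w\notin L$, then $\Phi_w$ is exact on all models by Lemmas \ref{lem: basic}, \ref{lem: falsify} and \ref{lem: verify}, and so is $\sneg\Phi_w$. If $w\in L$, then $\sneg\Phi_w$ is not even positively exact on consistent models, by Lemma \ref{lem: accepted}. Hence $w\mapsto\sneg\Phi_w$ reduces the complement of $L$ to each of the problems. The class $\EEXP$ is closed under complement.
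\end{proof}

The theorem remains true if every state is required to have a successor, as is customary for $\CTL$. The model of Lemma \ref{lem: accepted} has this property, and the property can be added as a conjunct in the proof of Proposition \ref{prop: upper}.

\section{Terminating models and $\BK$}\label{sec: terminating}
The Marking Lemma was applied in subtrees where every path can be continued. We now show that the second exponential disappears without infinite paths.

Fix $v$ and $U$. In this section, a \emph{tree} is a finite $U$-valued tree with edges labelled by atomic programs, and a \emph{resolution} is a $v$-resolution. We write $\sqsubseteq$ for $\sqsubseteq_v$, and $s\equiv r$ if $s\sqsubseteq r\sqsubseteq s$. An \emph{$a$-child} of a pointed model is the model generated by an $a$-successor of its point. Note that $x\sqsubseteq y$ iff the label of $x$ is $\leq_v$ that of $y$ and, for each $a$,
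\begin{itemize}
\item every $a$-child of $x$ is $\sqsubseteq$ some $a$-child of $y$, and
\item every $a$-child of $y$ is $\sqsupseteq$ some $a$-child of $x$.
\end{itemize}
We write $c+_a\{s_1,\ldots,s_j\}$ for the tree $c$ with $s_1,\ldots,s_j$ attached as additional $a$-children of the root.

\begin{definition}
The \emph{splits} are the triples of trees $(s;s_0,s_1)$ generated by the following rules.
\begin{itemize}
\item[(S0)] If an atom has the value $v$ at the root of $s$, and $s_0,s_1$ result from changing this value to $\vf,\vt$ respectively, then $(s;s_0,s_1)$ is a split.
\end{itemize}
If $(s;s_0,s_1)$ is a split, then so are the following, for all trees $c$ and all $a$:
\begin{itemize}
\item[(S1)] $(s;\ s_1,\ s_0)$;
\item[(S2)] $(c+_a\{s\};\ c+_a\{s,s_0\},\ c+_a\{s,s_1\})$;
\item[(S3)] $(c+_a\{s,s_0\};\ c+_a\{s_0\},\ c+_a\{s_0,s_1\})$.
\end{itemize}
A split $(s;s_0,s_1)$ is \emph{proper} iff $s_0\not\sqsubseteq s$ and $s_1\not\sqsubseteq s$.
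\end{definition}

\begin{lemma}\label{lem: sound}
If $(s;s_0,s_1)$ is a split, then $s\sqsubseteq s_0$, $s\sqsubseteq s_1$, and every resolution of $s$ is a resolution of $s_0$ or of $s_1$.
\end{lemma}
\begin{proof}
Induction on the rules. The two inequalities are immediate in each case, and so is the last claim for (S0) and (S1).

For (S2), a resolution of $c+_a\{s\}$ has an $a$-child resolving $s$, and hence resolving some $s_i$. It is then a resolution of $c+_a\{s,s_i\}$.

For (S3), let $y$ resolve $c+_a\{s,s_0\}$. Some $a$-child of $y$ resolves $s_0$. By the induction hypothesis, every $a$-child of $y$ resolves $s_0$, $s_1$ or an $a$-child of $c$. If one of them resolves $s_1$, then $y$ resolves $c+_a\{s_0,s_1\}$. Otherwise $y$ resolves $c+_a\{s_0\}$.
\end{proof}

\begin{lemma}[Splitting Lemma]\label{lem: splitting}
If $v$ occurs in a tree $r$, then there is a proper split whose first component is $\equiv r$.
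\end{lemma}
\begin{proof}
Induction on the height of $r$. If $v$ occurs at the root, then (S0) gives a proper split. Otherwise $v$ occurs in an $a$-child of $r$ for some $a$. Among such $a$-children, choose one that is $\sqsubseteq$-minimal, say $r'$. Every tree $\sqsubseteq r'$ contains $v$, so $r'$ is minimal among all $a$-children of $r$. By the induction hypothesis there is a proper split $(s;s_0,s_1)$ with $s\equiv r'$. Let $c$ be $r$ without the $a$-children that are $\equiv r'$. Then $r\equiv c+_a\{s\}$ and
\begin{equation}\label{eq: minimal}
\text{no $a$-child of $c$ is $\sqsubseteq s$.}
\end{equation}

Suppose first that neither $s_0$ nor $s_1$ is $\sqsubseteq$ an $a$-child of $c$. Apply (S2). If $c+_a\{s,s_i\}\sqsubseteq c+_a\{s\}$, then $s_i$ is $\sqsubseteq s$ or $\sqsubseteq$ an $a$-child of $c$. Both are excluded, so the new split is proper.

In the other case we may assume, by (S1), that $s_0$ is $\sqsubseteq$ an $a$-child of $c$. As $s\sqsubseteq s_0$, we get $c+_a\{s,s_0\}\equiv c+_a\{s\}\equiv r$. Apply (S3). If $c+_a\{s_0\}$ or $c+_a\{s_0,s_1\}$ were $\sqsubseteq c+_a\{s,s_0\}$, then $s_0$, $s_1$ or an $a$-child of $c$ would be $\sqsubseteq s$. This contradicts \eqref{eq: minimal} or the properness of $(s;s_0,s_1)$. So the new split is again proper.
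\end{proof}

\begin{proposition}\label{prop: criterion}
A condition $\theta$ is $(v,U)$-determined on terminating models iff
\begin{enumerate}
\item for all trees $s\sqsubseteq r$, if $s$ satisfies $\theta$, then so does $r$; and
\item for all splits $(s;s_0,s_1)$, if $s_0$ and $s_1$ satisfy $\theta$, then so does $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is necessary because resolutions of $r$ are resolutions of $s$. Item (ii) is necessary by Lemma \ref{lem: sound}.

Assume (i) and (ii). By Proposition \ref{prop: upper}, it suffices to show that no tree is a counterexample. The relation $\sqsubseteq$ preserves height. Up to bisimilarity there are finitely many models of a given finite height, and each is bisimilar to a finite tree. So, by (i), if a tree satisfies $\theta$, then all its resolutions do.

Suppose that some tree violates $\theta$ although all its resolutions satisfy $\theta$. By finiteness, there is a $\sqsubseteq$-maximal such tree $r$. The value $v$ occurs in $r$, for otherwise $r$ would be its own resolution. Take a proper split $(s;s_0,s_1)$ with $s\equiv r$. Each $s_i$ is strictly above $r$, and its resolutions are resolutions of $r$. By maximality, $s_0$ and $s_1$ satisfy $\theta$. Then $s$ satisfies $\theta$ by (ii), and $r$ does by (i), a contradiction.
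\end{proof}

\begin{lemma}\label{lem: algorithm}
Items (i) and (ii) of Proposition \ref{prop: criterion} are decidable in exponential time. For modal $\theta$, they are decidable in polynomial space.
\end{lemma}
\begin{proof}
Satisfiability of a condition in a finite tree is decidable in exponential time, by Theorem \ref{thm: automata}(i) with the conjunct expressing termination. If $\theta$ is modal of depth $d$, then the constraints on labels in the satisfiability tests below need only be imposed down to depth $d$, since a model can be unravelled and cut there. The tests then concern $\mathbf K$ and take polynomial space \cite{Lad77}.

By the pair model, (i) fails iff some finite tree has two $U$-valued labellings, the first $\leq_v$ the second at each state, such that $\theta$ holds under the first and fails under the second. This is one satisfiability test.

For (ii), let the \emph{type} of a tree consist of the label of its root and the set of subformulas of $\theta$ true there. Whether a candidate type is realised by a tree is again one satisfiability test. A type can be computed in polynomial space from the label and the truth values of the subformulas of the form $[a]\chi$ or $\langle a\rangle\chi$. To do so, solve the evaluation game at the root, with these subformulas and the literals as terminal positions.

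Changing the root label does not affect the subformulas of this form. In $c+_a\{s_1,\ldots,s_j\}$, $[a]\chi$ holds iff it holds in $c$ and all $s_i$ satisfy $\chi$. The case of $\langle a\rangle\chi$ is dual, and modalities for other atomic programs are evaluated as in $c$. Hence the three types of a split obtained by (S0) can be computed from the type of $s$ and the chosen atom. Those of a split obtained by (S1)--(S3) can be computed from the three types of the premise, the program $a$ and the type of $c$.

Thus (ii) fails iff a triple of types with $\theta$ in the last two components, but not in the first, can be reached from an (S0) triple by steps that use realised types for $c$. Triples have polynomial size. So this is a reachability problem in a graph that can be built in exponential time. For modal $\theta$, we guess the path one step at a time in polynomial space and apply Savitch's theorem.
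\end{proof}

\begin{lemma}\label{lem: cut}
A modal condition is $(v,U)$-determined iff it is $(v,U)$-determined on terminating models.
\end{lemma}
\begin{proof}
Let $\theta$ have depth $d$, and let $x|d$ be the unravelling of $x$ cut at depth $d$. Then $x$ and $x|d$ agree on $\theta$. If $y$ resolves $x$, then $y|d$ resolves $x|d$. Conversely, let $y$ resolve $x|d$. Unravel the pair model, with the labels of $y$. Continue each node of depth $d$ by a copy of the corresponding part of the unravelling of $x$, with $\vt$ in place of $v$. The result resolves $x$ and agrees with $y$ on $\theta$. So $x$ is a counterexample iff the terminating model $x|d$ is.
\end{proof}

\begin{theorem}\label{thm: terminating}
Exactness and positive exactness are
\begin{enumerate}
\item $\PSP$-complete for $\BK$, and for its basic fragment, both on all models and on consistent models;
\item $\EXP$-complete for $\Ls$, $\BPDL$ and the modal $\mu$-calculus, both on all terminating models and on consistent terminating models.
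\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{prop: criterion} and Lemmas \ref{lem: determined}, \ref{lem: algorithm} and \ref{lem: cut}.

The lower bounds come from classical satisfiability (compare \cite{AH09}). Given an $\Ls$-formula $\chi$ over a set $Q$ of atoms, define $\chi^{\circ}$ and $X$ as in Section \ref{sec: hardness} and put
\[ \Psi=(\chi^{\circ}\land p\land\sneg p)\lor B. \]
For (ii), let $B=\Ds X$. For (i), $\chi$ is star-free of depth $d$ and we let $B=\bigvee_{i\leq d}\D^{i}X$.

Suppose that $\chi$ is classically unsatisfiable. Where $X$ is false, $\bar q$ implies the negation of $q$. Hence $\chi^{\circ}$ classically entails $B$. In these two formulas no atom is in the scope of $\sneg$. So their verification is classical truth under $V^{+}$, and their non-falsification is classical truth under the complement of $V^{-}$. It follows that $\Psi$ and $B$ always have the same value. By Lemma \ref{lem: basic}, filling all gaps with $\vf$ or with $\vt$ respectively, $\Psi$ is exact on all models.

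Suppose that $\chi$ is true in a finite classical tree. Interpret $\bar q$ as the negation of $q$ and give $p$ the value $\vn$. Then $\Psi$ has the value $\vn$ but is false in every completion. So $\sneg\Psi$ is not positively exact on consistent terminating models.

Satisfiability in $\mathbf K$ is $\PSP$-hard \cite{Lad77}, and satisfiable formulas of $\mathbf K$ hold in finite trees. Classical satisfiability in $\Ls$ is $\EXP$-hard by a reduction whose satisfiable instances hold in finite trees, namely computation trees or game trees \cite{FL79}, \cite[Sec.~6.8]{BRV01}. This gives both lower bounds.
\end{proof}

\section{Conclusion}
We have determined the cost of deciding whether Belnapian evaluation of a query always gives the supervaluational answer. For $\BK$, and for $\BPDL$ on terminating models, the problem has the same complexity as satisfiability, because the Splitting Lemma reduces it to comparing at most three trees at a time. With infinite paths the problem is exponentially harder. The modalities for $a$ and $a^{\ast}$ suffice for this, and the full $\mu$-calculus adds nothing to the complexity.

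Some neighbouring questions are not settled by our proofs. One concerns models whose transitions may themselves be unknown or contradictory, as in \cite{GH05,RJJ17}. There a single unknown transition can leave $D$ undetermined, so Lemma \ref{lem: rigid} has no direct analogue. Another concerns completions that must keep the set of states of the original model. A third concerns linear time, where $D$ has the same value all along a path and cannot be used as a pointer.

\appendix
\section{Proof of the Encoding Lemma}\label{sec: appendix}
\subsection{The machine}
By \cite{CKS81}, $L$ is accepted by a one-tape alternating machine that uses at most $N-2$ cells on input $w$, where $N=2^{\ell}$ and $\ell\geq 2$ is polynomial in $|w|$. We make the usual normalisations. All computations halt, and the input is kept on a read-only track. The control state records the number of steps modulo $4$, called the \emph{phase}. Configurations of even phase are existential and those of odd phase are universal. Each non-halting configuration has a $0$-successor and a $1$-successor, possibly equal.

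Now modify the machine. Instead of halting in an accepting state, it deterministically erases its work and returns, in phase $0$, to the initial configuration $C_w$. We consider only configurations reachable from $C_w$. A set of configurations is \emph{safe} iff it contains $C_w$, no rejecting configuration, a successor of each existential member, and both successors of each universal member.

As the original machine always halts, $w\in L$ iff there is a safe set. Moreover, if $w\in L$, then an accepting strategy gives a safe set $W$ and a choice of one move at each existential member, such that the \emph{allowed} moves stay in $W$ and lead from every member back to $C_w$. Here the chosen moves and all universal moves are allowed.

Write configurations as words of length $N$ over an alphabet $\Lambda$, with an end marker $\#$ in the first and last position. There are functions $f_0,f_1:\Lambda^3\to\Lambda$ that compute each inner symbol of the $0$-successor and the $1$-successor from the symbol in the same position and its two neighbours. We let $f_e(\sigma,\#,\tau)=\#$.

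\subsection{The formulas}
All models in this subsection and the next are classical. The set $Q$ contains:
\begin{itemize}
\item the bits $k_0,\ldots,k_{\ell+1}$ of a counter modulo $4N$, with $k_0$ least significant; the lowest $\ell$ bits give the \emph{position} of a state and the other two its \emph{phase};
\item a bit $\mathit{move}$ and a flag $\mathit{init}$;
\item atoms $\mathit{left}_\sigma$, $\mathit{cur}_\sigma$, $\mathit{right}_\sigma$ for $\sigma\in\Lambda$, giving the left, current and right symbol of a state.
\end{itemize}
Let $\gamma$ say the following about a state $u$.
\begin{itemize}
\item[(G1)] $u$ has a successor. It has exactly one left, current and right symbol, and the current symbol does not contain a rejecting control state.
\item[(G2)] At each successor $u'$ the counter is greater by one modulo $4N$. The left symbol of $u'$ is the current symbol of $u$, and the current symbol of $u'$ is the right symbol of $u$.
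\item[(G3)] If the position of $u$ is not $N-1$, then all successors agree with $u$ on $\mathit{move}$ and $\mathit{init}$.
\item[(G4)] If $u$ has position $N-1$ and even phase, then it has successors with both values of $\mathit{move}$.
\item[(G5)] If $u$ satisfies $\mathit{init}$, then its phase is $0$ and its current symbol is the symbol of $C_w$ in the position of $u$.
\end{itemize}
These are expressed by formulas of modal depth at most one and of polynomial size. For (G5), note that all but $|w|+O(1)$ symbols of $C_w$ are blank. Put
\[ G=\Bs\Big(\gamma\land\Ds\big(\mathit{init}\land\bigwedge_{i<\ell}\sneg k_i\big)\Big). \]

The \emph{predicted symbol} of a state is the result of applying $f_e$ to its three symbols, where $e$ is its value of $\mathit{move}$. Let $\mathit{next}_\sigma$ and $\mathit{ph}_j$ be propositional formulas saying that the predicted symbol is $\sigma$ and that the phase is $j$ modulo $4$. A \emph{defect} is a pair $(u,u')$ such that some path of exactly $N$ steps leads from $u$ to $u'$ and the current symbol of $u'$ is not the predicted symbol of $u$. Let $E=E_1\land E_2$, where
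\begin{align*}
E_1&=\bigwedge_{i<\ell}\Big(\big(k_i\land\Bs(\sneg m\lor k_i)\big)\lor\big(\sneg k_i\land\Bs(\sneg m\lor\sneg k_i)\big)\Big),\\
E_2&=\bigvee_{\sigma\in\Lambda,\ j<4}\Big(\mathit{next}_\sigma\land\mathit{ph}_j\land\Ds(m\land\mathit{ph}_{j+1}\land\sneg\mathit{cur}_\sigma)\\
&\hspace{7em}{}\land\Bs(\sneg\mathit{ph}_{j+2}\lor\Bs\sneg m)\Big).
\end{align*}

\subsection{The four items}
\emph{Items (i) and (ii).} Item (i) follows from (G1), (G2) and the form of $G$. For (ii), $E_2$ provides a descendant of a different phase that satisfies $m$. By $E_1$, all descendants satisfying $m$ have the position of $u$.

\emph{Item (iii).} We first show that a state $u$ satisfying $G\land E$ is the first member of a defect. Take a true disjunct of $E_2$, with parameters $\sigma$ and $j$, and let $u'$ witness its diamond. Then $u'$ has the position of $u$ and the next phase. So the length of a path from $u$ to $u'$ is $N$ modulo $4N$. A path longer than $N$ would pass through a state of phase $j+2$, contrary to the last conjunct. Hence $(u,u')$ is a defect.

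Now let $w\in L$ and take $W$ as above. The states of our model are the triples $(C,e,i)$, where $C\in W$, $e$ is a move allowed at $C$, and $i<N$. For $i<N-1$, the only successor of $(C,e,i)$ is $(C,e,i+1)$. The successors of $(C,e,N-1)$ are all states $(C',e',0)$ such that $C'$ is the $e$-successor of $C$. The state $(C,e,i)$ has position $i$, the phase of $C$, and move $e$. Its symbols are those of $C$ in positions $i-1,i,i+1$, with $\#$ beyond the ends. It satisfies $\mathit{init}$ iff $C=C_w$.

Every state satisfies $G$ and there is no defect. Both facts hold also in any model bisimilar over $Q$ to a pointed model generated in this one. So $E$ is false throughout such a model, however $m$ is interpreted.

\emph{Item (iv).} Say that a state $u$ \emph{carries} a configuration $C$ iff $u$ has position $0$ and the phase of $C$, and the current symbols along every path of $N$ states starting at $u$ spell $C$.

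\begin{lemma}\label{lem: carry}
If $y$ satisfies $G$ and there is no defect below $y$, then there is a safe set all of whose members are carried by descendants of $y$.
\end{lemma}
\begin{proof}
Some descendant of $y$ has position $0$ and satisfies $\mathit{init}$. It carries $C_w$ by (G2), (G3) and (G5). By (G1), no rejecting configuration is carried below $y$.

Let a descendant $u$ of $y$ carry $C$ and have move $e$. We claim that every state $u'$ reached from $u$ in $N$ steps carries the $e$-successor $C'$ of $C$. Consider a path $u_0,\ldots,u_{2N-1}$ with $u_0=u$ and $u_N=u'$. By (G2) and (G3), the predicted symbols of $u_0,\ldots,u_{N-1}$ spell $C'$. As there is no defect, so do the current symbols of $u_N,\ldots,u_{2N-1}$. This proves the claim.

Let $W_0$ be the set of existential configurations carried below $y$. For each $C\in W_0$, fix a carrier and let $C'$ be as in the claim. By (G4), $C'$ has carriers with both values of $\mathit{move}$. So, by the claim, both successors of $C'$ are in $W_0$. Hence $W_0\cup\{C'\mid C\in W_0\}$ is safe.
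\end{proof}

Let $w\notin L$ and let the root of a tree satisfy $G$. By Lemma \ref{lem: carry}, the tree has a defect $(u,u')$. Make $m$ true at $u'$ alone. Then $E_1$ holds at $u$, since $u$ and $u'$ have the same position. Let $\sigma$ and $j$ be the predicted symbol and the phase of $u$. The unique path from $u$ to $u'$ passes only through phases $j$ and $j+1$. So the disjunct of $E_2$ for $\sigma$ and $j$ holds at $u$. This completes the proof of the Encoding Lemma. \qed

\subsection{The size of counterexamples}
Filtration gives every satisfiable formula of $\BPDL$ a model of exponential size \cite{Sed16}. The encoding shows that failures of exactness have no such witnesses, and that the doubly exponential bound of Proposition \ref{prop: upper} is needed.

\begin{proposition}
For each sufficiently large $\ell$ there is an $\Ls$-formula $\phi$, of size polynomial in $\ell$, that is not exact on consistent models but is exact on the consistent models with fewer than $2^{2^{\ell}-2}$ states.
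\end{proposition}
\begin{proof}
Take a deterministic machine that, on a word $w$ of length $\ell$, counts through all binary words of length $N-2$ and then accepts. Let $\phi=\Phi_w$. It is not exact on consistent models by Lemma \ref{lem: accepted}.

Let $x$ be a consistent pointed model at which exactness fails. Verification and falsification of $\Phi_w$ pass to completions. So, by Lemma \ref{lem: verify}, $x$ does not falsify $\Phi_w$ although all its completions do. The proof of Lemma \ref{lem: falsify} uses $w\notin L$ only to find a defect below $y$. Hence, once the gaps of the input atoms are filled with $\vt$, some state of the double unravelling satisfies $G$ and has no defect below it. The same holds of the underlying state of $x$. By Lemma \ref{lem: carry}, every configuration of the computation is carried by a state of $x$. There are at least $2^{N-2}$ of these configurations, and no state carries two.
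\end{proof}

\end{document}
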